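# On the undecidability of equilibrium selection by convex penalties in Stackelberg games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caruso, Ceparano and Morgan construct a subgame perfect Nash equilibrium (SPNE) of a Stackelberg game by adding to the follower's cost a vanishing multiple of a fixed strictly convex penalty. We show that no algorithm can tell which equilibria are obtained as the penalty ranges over their class. From a Diophantine equation we compute a game in which the leader's actions 0 and 1 both belong to SPNEs. If the equation has no solution in nonnegative integers, every penalty selects 0. If it has one, an open set of penalties selects 1. Undecidability holds with one leader variable, a polynomial leader's cost of bounded degree, and one fixed follower, who minimizes a convex quadratic function over a box in $\mathbb R^{129}$. There is no computable bound on the conditioning, or on the degree, that a penalty needs in order to select 1. By contrast, in all these games the action 1 is obtained from uniformly well-conditioned penalties if they may change along the sequence.

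**Keywords:** Subgame perfect Nash equilibrium; Stackelberg game; bilevel optimization; regularization path; Hilbert's tenth problem.

## 1 Introduction

In a two-player Stackelberg game a leader moves first and a follower replies. When the follower has several optimal replies, the game may have many subgame perfect Nash equilibria (henceforth SPNEs). Caruso, Ceparano and Morgan [5] select one by replacing the follower's cost $J^F$ with $J^F+\beta_nC^F$ and letting $\beta_n\to0$. The penalty $C^F$ may be any continuous function that is strictly convex in the follower's action.

Proposition 3.2 of [5] identifies the resulting follower's strategy off the equilibrium path, but it leaves the leader's action as an unspecified limit. One would like to complete it with a criterion for the actions that some penalty can select. We prove that no effective criterion exists. Two lines of earlier work are relevant.

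**Selection by perturbation.** SPNEs have been constructed through Tikhonov regularization [14] and proximal methods [6], and their behavior under general perturbations is studied in [4]. In [7] a strongly convex penalty is used to steer the followers. These results go from a perturbation to an equilibrium. In the opposite direction, adding a small multiple of the leader's cost $J^L$, or of $-J^L$, is a way to approach the strong or the weak Stackelberg problem [8, 13]. These two penalties belong to the class above only if $J^L$ is, respectively, strictly convex or strictly concave in the follower's action.

**Lower bounds.** Hardness results for bilevel problems, such as those in [2], concern a specified solution concept. With semialgebraic data, Tarski's theorem [17] still decides whether an action is a strong solution, a weak solution, or part of an SPNE. Quantifying over perturbations can destroy decidability: Franek and Krčál [10] showed this for robust solvability of equations. Their proof uses the extension problem for maps from complexes of dimension at least four into spheres. Here the leader's action set is an interval, and the obstruction comes from the convexity of the penalty.

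Our follower chooses $y=(u,p,\tau)$ in a box after observing $x\in[-1,1]$, and pays
$$J^F(x,y)=|x|\,\|u\|^2-x\tau .$$
For every integer polynomial $P$ we compute a polynomial leader's cost for which $0$ is the strong and $1$ the weak Stackelberg solution. Theorem 3.1 shows the following.

- Some perturbation in the class of [5] selects $1$ if and only if $P$ has a zero in nonnegative integers. Otherwise all of them select $0$.
- For a penalty that selects $1$, the ratio of its oscillation to its modulus of strong convexity is at least one sixth of the maximum norm of the smallest zero.
- For every $P$, the action $1$ is obtained under the general scheme of [5, Theorem 2.1] by letting the penalty depend on $n$.

To our knowledge, this is the first undecidability result for equilibrium selection by penalization.

The proof builds on some known ideas. A geometric condition for a curve to be the solution path of a convex penalization was given by Qian and Qian [15]. Lemmas 2.2 and 2.3 are statements of that kind, proved here in the quantitative and two-sided form we need. Building a function from its supporting hyperplanes to rationalize given choices goes back to Afriat [1], and convexification by rapidly growing weights to de Finetti and Fenchel (see [9, 3]). Detecting integers with a periodic function is an idea of Richardson [16]. The new step is to force approximate periodicity, with a period that is not prescribed, using only the convexity of an unknown penalty.

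Section 2 relates the selected action to a curve determined by the penalty. Section 3 constructs the games and proves the main result. Section 4 discusses its scope and gives an example with two follower variables.

## 2 Selection by a fixed penalty

Both players minimize. The leader chooses $x\in A=[-1,1]$, and the follower then chooses
$$y=(u,p,\tau)\in Y=[-2,2]^k\times[0,1]^l\times[-10,10].$$
Given a polynomial $\psi$, the costs are
$$J^L(x,y)=(1-x)\psi(y),\qquad J^F(x,y)=|x|\,\|u\|^2-x\tau. \tag{1}$$
Norms are Euclidean unless stated otherwise. Put
$$T(y)=\tau-\|u\|^2,\qquad y^*=(u,p,-\tau).$$
For $x\ge0$ we have $J^F(x,y)=-xT(y)$ and $J^F(-x,y)=-xT(y^*)$. The best reply correspondence is therefore
$$\mathcal B(0)=Y,\qquad \mathcal B(x)=\{0\}\times[0,1]^l\times\{10\operatorname{sgn}x\}\quad(x\ne0).$$

An SPNE is a selection $\varphi$ of $\mathcal B$ together with a minimizer of $x\mapsto J^L(x,\varphi(x))$. A strong (weak) Stackelberg solution minimizes the minimum (maximum) of $J^L(x,\cdot)$ over $\mathcal B(x)$. Assumptions $(\mathcal H_1)$–$(\mathcal H_5)$ of [5] hold, with ambient sets $A$ and $Y$ and constraint functions identically $-1$.

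A *penalty* is a continuous function $C^F$ on $A\times Y$ that is strictly convex in $y$. An *admissible perturbation* is a sequence of games with costs
$$J^L+\alpha_nC^L,\qquad J^F+\beta_nC^F,$$
where $C^F$ is a penalty, $C^L$ is continuous, $0\le\alpha_n\to0$ and $0<\beta_n\to0$. This is the class of [5, Section 3].

By [5, Propositions 3.1 and 3.2], the $n$-th game has a unique best reply function $\chi_n$ and an SPNE $(x_n,\chi_n)$. Moreover, every cluster point of $(x_n,\chi_n(x_n))_n$ is the outcome of an SPNE of the original game.

**Definition 2.1** A penalty *selects* $\bar x$ if $\bar x$ is a cluster point of such a sequence $(x_n)_n$, for some admissible perturbation with that penalty.

### 2.1 Preliminaries on the trace of a penalty

**Definition 2.2** Let $C^F$ be a penalty and $c=C^F(0,\cdot)$. Its *trace* is the curve
$$\gamma(s)=\operatorname*{arg\,min}_{y\in Y}\{c(y)+|s|\,\|u\|^2-s\tau\},\qquad s\in\mathbb R .$$
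Its *conditioning* is $\kappa(C^F)=\operatorname{osc}c/\mu\in(0,+\infty]$. Here $\operatorname{osc}c=\max_Yc-\min_Yc$, and $\mu\ge0$ is the largest number for which $c-\mu\|\cdot\|^2$ is convex on $Y$.

The trace is continuous, because the minimizer is unique and $Y$ is compact. Its points are replies that the leader can obtain in the limit by playing at distance of order $\beta_n$ from $0$.

**Lemma 2.1.** *Under every admissible perturbation,*
$$\limsup_nJ^L(x_n,\chi_n(x_n))\le\inf_s\psi(\gamma(s)).$$
*If the infimum is negative and $\psi\ge0$ on $\mathcal B(x)$ for all $x\ne0$, then $x_n\to0$.*

*Proof.* Fix $s$. For large $n$ we have $s\beta_n\in A$, and $\chi_n(s\beta_n)$ minimizes $C^F(s\beta_n,y)+|s|\|u\|^2-s\tau$. These functions converge uniformly to the one defining $\gamma(s)$, so $\chi_n(s\beta_n)\to\gamma(s)$. Comparing $x_n$ with $s\beta_n$ gives the inequality, since $\alpha_nC^L\to0$ uniformly.

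Under the additional hypotheses, a cluster point $(\bar x,\bar y)$ of the outcomes satisfies $\bar y\in\mathcal B(\bar x)$ and $(1-\bar x)\psi(\bar y)<0$. Hence $\bar x=0$. □

The next lemma says that, along the half $s\ge0$ of a trace, $u$ is a $\tfrac12$-Hölder function of $T$ with constant $1$, whatever the penalty.

**Lemma 2.2.** *Let $0\le s<s'$, and suppose that $y=\gamma(s)$ and $y'=\gamma(s')$ are distinct. Then*
$$S(y,y'):=T(y')-T(y)-\|u'-u\|^2>0,\qquad s'S(y,y')\ge\mu\|y'-y\|^2 .$$
*Moreover, $s\,(10-T(\gamma(s)))\le\operatorname{osc}c$ for every $s\ge0$.*

*Proof.* The optimality of $y$ and $y'$ gives
$$s\,(T(y')-T(y))<c(y')-c(y)<s'(T(y')-T(y)).$$
Thus $T(y')>T(y)$ and $c(y')>c(y)$. The function $c-sT$ grows by at least $\mu\|\cdot-y\|^2$ from its minimizer $y$, so also $c(y')-c(y)\ge\mu\|y'-y\|^2$.

For $\eta\in(0,1)$, compare $y'$ with $y'+\eta(y-y')$ in the problem defining $\gamma(s')$. By the convexity of $c$,
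$$0\le-\eta\,(c(y')-c(y))+s'\eta\,\big(T(y')-T(y)-(1-\eta)\|u'-u\|^2\big).$$
Dividing by $\eta$ and letting $\eta\to0$ gives $s'S(y,y')\ge c(y')-c(y)$, which proves both inequalities. For the last claim, compare $\gamma(s)$ with a point where $T=10$. □

### 2.2 Construction of a penalty with a given trace

Let $\hat u\colon[0,10]\to[-2,2]^k$ and $\hat p\colon[-10,10]\to[0,1]^l$ be Lipschitz, with
$$\hat u(0)=0,\qquad \|\hat u(t)\|^2\le10-t. \tag{2}$$
They define a Lipschitz curve in $Y$ from $\mathcal B(-1)$ to $\mathcal B(1)$:
$$y_r=(\hat u(|r|),\hat p(r),\tau_r),\qquad \tau_r=\operatorname{sgn}(r)\big(|r|+\|\hat u(|r|)\|^2\big),\qquad |r|\le10. \tag{3}$$
For $r\ge0$ we have $T(y_r)=T(y_{-r}^*)=r$.

**Lemma 2.3.** *Suppose that $\|\hat u(r)-\hat u(t)\|^2\le\theta|r-t|$ for all $r,t\in[0,10]$, with $\theta\in(0,1)$. Then there is a strongly convex function $c$ on $\mathbb R^{k+l+1}$ such that the trace of the penalty $C^F(x,y)=c(y)$ has image $\{y_r:|r|\le10\}$.*

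*Proof.* Let $L\ge1$ be a Lipschitz constant of $r\mapsto y_r$, and set
$$\mu_0=\frac{1-\theta}{20L^2},\qquad K=\frac{8L^2}{1-\theta},\qquad \Phi(t)=\frac{e^{Kt}-1}{K}.$$
Let $c$ be the maximum, over $j\in\{-1,1\}$ and $t\in[0,10]$, of
$$c_{j,t}(y)=\Phi(t)+e^{Kt}\big(j\tau-\|u\|^2+\|u-\hat u(t)\|^2-t\big)+\mu_0\|y-y_{jt}\|^2 .$$
Each $c_{j,t}-\mu_0\|\cdot\|^2$ is affine, so $c-\mu_0\|\cdot\|^2$ is finite and convex.

*Step 1: $c(y_r)=\Phi(|r|)$.* We treat $r\ge0$; the other case follows by exchanging the two values of $j$. Since $c_{1,r}(y_r)=\Phi(r)$, it suffices to bound $c_{j,t}(y_r)$ from above. Put $d=r-t$. At $y_r$ the large bracket equals
$$d+\|\hat u(r)-\hat u(t)\|^2-(1-j)\tau_r.$$
Since $t\le10$ and $r\le\tau_r$,
$$\mu_0\|y_r-y_{jt}\|^2\le\mu_0L^2\big(d^2+2(1-j)rt\big)\le\mu_0L^2d^2+(1-j)\tau_r.$$
Consequently
$$c_{j,t}(y_r)\le\Phi(t)+e^{Kt}(d+R),\qquad R:=\|\hat u(r)-\hat u(t)\|^2+\mu_0L^2d^2 .$$
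We have $R\le2L^2d^2$ and $R\le\frac{1+\theta}2|d|$, so $R\,(2+K|d|)\le Kd^2$.

For every real $z$ one has $e^z-1-z\ge z^2/(2+|z|)$. This is clear for $z\ge0$, and for $z<0$ it is equivalent to $\tanh(|z|/2)\le|z|/2$. Taking $z=Kd$ gives $d+R\le(e^{Kd}-1)/K$. Hence $c_{j,t}(y_r)\le\Phi(r)$.

*Step 2: the trace.* If $s=e^{Kr}$ with $r\in[0,10]$, then
$$c-sT\ge c_{1,r}-sT\ge\Phi(r)-sr,$$
with equality at $y_r$. So $\gamma(s)=y_r$. If $s>e^{10K}$, then $\gamma(s)=y_{10}$, because $y_{10}$ also maximizes $T$. The case $s\le-1$ is symmetric. If $|s|\le1$, the bound $c\ge\max_jc_{j,0}\ge|\tau|$ shows that the objective is nonnegative. It vanishes at $y_0$, so $\gamma(s)=y_0$. □

## 3 A class of games encoding Diophantine equations

Fix $P\in\mathbb Z[X_1,\dots,X_m]$ of degree at most $D$, where $D\ge1$. By a *zero* of $P$ we mean a zero in $\{0,1,2,\dots\}^m$. Set
$$N=D+3,\qquad \tilde P(\delta,a)=\delta^DP(a/\delta),\qquad \Lambda=D\,(1+\|P\|_1),$$
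where $\|P\|_1$ is the sum of the absolute values of the coefficients. Then $\tilde P$ is a polynomial. For $\delta\in[0,1]$, it is $\Lambda$-Lipschitz in $a\in[0,1]^m$ for the maximum norm.

We first express the existence of a zero as a condition on pairs of points of two curves. Write $\xi=(w,\delta,a)\in\Xi=[0,1]^{m+2}$. Let $\mathcal G$ consist of the following $2m+2$ polynomials in $(t,\xi)$, where $j=1,\dots,m$:
$$1-34\Lambda\delta,\qquad 1-2a_j,\qquad t+\delta^N-w,\qquad w+\delta^N-(t-a_j)(a_j+\delta-t). \tag{4}$$
With $\delta$ and $a$ taken from $\xi$, define
$$Q(t,\xi,t',\xi')=(t'-t)^2(t'-t-\delta)^2+\delta^{3N}-\delta^N\big(\|\xi'-\xi\|^2+\tilde P(\delta,a)^2\big).$$
Positivity of $Q$ will make the first curve almost $\delta$-periodic. The polynomials (4) will then make each $a_j$ almost a multiple of $\delta$.

**Lemma 3.1.**

*(a) If $P$ has a zero, there is a Lipschitz map $\xi\colon[0,1]\to\Xi$ such that $f(t,\xi(t))>0$ and $Q(t,\xi(t),t',\xi(t'))>0$ for all $f\in\mathcal G$ and $t,t'\in[0,1]$.*

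*(b) Let $q>0$ and $\xi,\xi'\colon[0,1]\to\Xi$ satisfy $f(t,\xi(t))\ge0$ and $Q(t,\xi(t),t',\xi'(t'))\ge q$ for all $f\in\mathcal G$ and $t,t'\in[0,1]$. Then $P$ has a zero $\nu$ with $\max_j\nu_j\le1/q$.*

*Proof of (a).* Let $\nu$ be a zero. Take a constant $\delta>0$ with $34\Lambda\delta<1$ and $2\delta\max_j\nu_j<1$. Put $a=\delta\nu$ and $w(t)=\operatorname{dist}(t,\delta\mathbb Z)$. Then $w(t)\le t$ and $(t-a_j)(a_j+\delta-t)\le w(t)$, so the polynomials (4) are positive. Also $\tilde P(\delta,a)=0$.

Let $b$ be the smaller of $|t'-t|$ and $|t'-t-\delta|$. The larger is at least $\delta/2$, and $\|\xi(t')-\xi(t)\|\le b$. Hence $Q\ge b^2(\delta^2/4-\delta^N)+\delta^{3N}>0$.

*Proof of (b).* The first term of $Q$ vanishes when $t'=t$ or $t'=t+\delta(t)$. For such $t'\in[0,1]$ we obtain
$$\delta(t)\ge\delta(t)^{3N}\ge q,\qquad \|\xi'(t')-\xi(t)\|\le\delta(t)^N,\qquad |\tilde P(\delta(t),a(t))|\le\delta(t)^N. \tag{5}$$

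*Step 1: an orbit on which $\xi$ is almost constant.* Put $t_0=0$, $\delta_i=\delta(t_i)$ and $t_{i+1}=t_i+\delta_i$. Since $\delta_i\ge q$, there is a last index $I$ with $t_I\le1$. Let
$$\Delta=\max_{i\le I}\delta_i\le\frac1{34\Lambda},\qquad \eta=4\Delta^{N-1}\le\frac\Delta2 .$$
For $i<I$, comparison with $\xi'(t_{i+1})$ in (5) gives $\|\xi(t_{i+1})-\xi(t_i)\|\le\delta_i^N+\delta_{i+1}^N$. As $\sum_{i\le I}\delta_i\le2$, any two of the points $\xi(t_i)$ are within distance $\eta$. In particular $\delta_i\ge\Delta-\eta\ge\Delta/2$, so $I\le2/\Delta$. Since $w(0)\le\Delta^N$ by (4), we get
$$|t_i-i\Delta|\le2\eta/\Delta,\qquad w(t_i)+\delta_i^N\le2\eta\qquad(i\le I). \tag{6}$$

*Step 2: rounding.* Let $\bar a=a(t_i)$ at an index where $\delta_i=\Delta$, and fix $j$. Since $t_I>1-\Delta>\frac12\ge\bar a_j$, there is a least index $i$ with $t_i\ge\bar a_j$. Then $b:=t_i-\bar a_j\in[0,\Delta]$, and $b=0$ if $i=0$. By (4) and (6),
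$$(t_i-a_j(t_i))\,(a_j(t_i)+\delta_i-t_i)\le2\eta .$$
The two factors differ from $b$ and $\Delta-b$ by at most $\eta$ and $2\eta$, respectively. Hence
$$b(\Delta-b)\le2\eta+2\Delta\eta+2\eta^2\le3\eta,$$
and $\min\{b,\Delta-b\}\le6\eta/\Delta$. Set $\nu_j=i$ if $b\le\Delta/2$, and $\nu_j=i-1$ otherwise. Then $\nu_j\ge0$, and (6) gives
$$|\bar a_j-\Delta\nu_j|\le8\eta/\Delta=32\Delta^{D+1}<\tfrac12 .$$

It follows that $\Delta\nu\in[0,1]^m$, so $\nu_j\le1/\Delta\le1/q$. Finally, by (5),
$$\Delta^D|P(\nu)|=|\tilde P(\Delta,\Delta\nu)|\le\Delta^N+32\Lambda\Delta^{D+1}\le33\Lambda\Delta^{D+1}<\Delta^D .$$
The integer $P(\nu)$ is therefore $0$. □

We now build the leader's cost. It confines two portions of a trace, those with $T\in[3,4]$ and $T\in[6,7]$, to regions where the inequality $S>0$ of Lemma 2.2 implies $Q>0$.

The polynomial $Q$ is a linear combination of $m+8$ functions: the powers $1,t',\dots,t'^4$, the coordinates of $\xi'$, and $\|\xi'\|^2$. Its coefficients are polynomials in $(t,\xi)$. We can thus compute an integer $Z\ge1$ and polynomial maps $V,W$ into $\mathbb R^{m+8}$, with rational coefficients, such that
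$$Q(t,\xi,t',\xi')=Z\,\langle V(t,\xi),W(t',\xi')\rangle,\qquad \|V\|,\|W\|\le1\ \text{ on }[0,1]\times\Xi .$$

Let $k=m+10$ and write $u=(u_1,u_2,z)$ with $z\in\mathbb R^{m+8}$. Let $M=4m+12$ and write
$$p=(\xi,\lambda,\sigma,\omega,\rho)\in\Xi\times[0,1]\times[0,1]\times[0,1]^M\times[0,1]^M.$$
Then $Y$ has dimension $10m+39$. With $T=T(y)$, define
$$\begin{aligned}
E_1&=\|u\|^2+T-5,& R_1&=\|(u_2,\ z-\lambda V(T-3,\xi))\|,\\
E_2&=\|u\|^2-T+5,& R_2&=\|(u_1,\ z-\lambda W(T-6,\xi))\|.
\end{aligned}$$
Consider two families of polynomials in $(u,\xi,\lambda,\tau)$:
$$\mathcal F_1=\{E_1,\ E_1^2-36R_1^2\}\cup\{f(T-3,\xi):f\in\mathcal G\},\qquad \mathcal F_2=\{E_2,\ E_2^2-36R_2^2\}.$$

Form the pairs $(f,(T-3)(T-4))$ for $f\in\mathcal F_1$ and $(f,(T-6)(T-7))$ for $f\in\mathcal F_2$. Add the pairs obtained from these by replacing $y$ with $y^*$. This gives $M$ pairs $(f_i,g_i)$. Divide each polynomial by a positive integer so that $|f_i|,|g_i|\le1$ on $Y$. Let $\Gamma_P$ be the game (1) with
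$$\psi(y)=\sigma^2-\big(10-T(y)\big)\big(10-T(y^*)\big)\sum_{i=1}^M\big((1-\omega_i)f_i+\omega_ig_i-\sigma-\rho_i^2\big)^2. \tag{7}$$
This polynomial has rational coefficients computable from $P$, and its degree is bounded in terms of $D$. Note that $\psi=\sigma^2$ on $\mathcal B(x)$ for $x\ne0$.

**Lemma 3.2.**

*(a) Let $\psi(y)\ge0$ and $\tilde y\in\{y,y^*\}$. If $3<T(\tilde y)<4$, all members of $\mathcal F_1$ are nonnegative at $\tilde y$. If $6<T(\tilde y)<7$, the same holds for $\mathcal F_2$.*

*(b) Let $\hat u\colon[0,10]\to[-2,2]^k$ and $\hat\xi\colon[0,10]\to\Xi$ be Lipschitz, let (2) hold, and let $\lambda\in[0,1]$. Suppose that at $(\hat u(t),\hat\xi(t),\lambda,\tau_t)$ all members of $\mathcal F_1$ are positive for $t\in[3,4]$, and all members of $\mathcal F_2$ are positive for $t\in[6,7]$. Then, for some Lipschitz $\hat p$, the function $\psi$ is a positive constant on the curve (3).*

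*Proof of (a).* In both cases the factor in front of the sum in (7) is at least $1$. Each square is thus at most $\sigma^2$, which gives $(1-\omega_i)f_i+\omega_ig_i\ge0$. For the relevant pairs $g_i<0$, so $f_i\ge0$.

*Proof of (b).* Evaluate $f_i$ and $g_i$ at $(\hat u(|r|),\hat\xi(|r|),\lambda,\tau_r)$. One of $T(y_r)$ and $T(y_r^*)$ equals $|r|$, and the other is nonpositive. The hypothesis therefore gives $\max\{f_i,g_i\}>0$ for all $i$ and $r$.

Writing $^+$ for the positive part, put $\omega_i=g_i^+/(f_i^++g_i^+)$. Then $\omega_i$ and $h_i=(1-\omega_i)f_i+\omega_ig_i$ are Lipschitz in $r$, and $0<h_i\le1$. Let $\sigma=\frac12\min_{i,r}h_i(r)$ and $\rho_i=\sqrt{h_i-\sigma}$, which is also Lipschitz. Every square in the sum in (7) vanishes, so $\psi(y_r)=\sigma^2$. □

**Proposition 3.1.** *If $\psi\ge0$ on the trace of a penalty $C^F$, then $P$ has a zero $\nu$ with $\max_j\nu_j\le6\kappa(C^F)$.*

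*Proof.* The curve $s\mapsto\gamma(-s)^*$ is the trace of $y\mapsto c(y^*)$, which has the same conditioning. At $s=0$, one of these two traces has $\tau\le0$. Call that trace $\gamma$. Lemma 3.2(a) applies to all of its points.

*Step 1: two curves.* We have $T(\gamma(0))\le0$. By Lemma 2.2, $T\circ\gamma$ is nondecreasing on $[0,\infty)$ and exceeds $7$ at some $s_0$. The same lemma shows that $T$ is injective on the compact set $\gamma([0,s_0])$, so its inverse there is continuous. We obtain continuous curves $y(t)$ and $y'(t')$ in this set with
$$T(y(t))=3+t,\qquad T(y'(t'))=6+t',\qquad t,t'\in[0,1].$$
By Lemma 3.2(a) and continuity, the members of $\mathcal F_1$ are nonnegative on the first curve, and those of $\mathcal F_2$ on the second.

*Step 2: positivity of $Q$.* Fix $y=y(t)$ and $y'=y'(t')$. Evaluate $E_1,R_1,V$ at $y$ and $E_2,R_2,W$ at $y'$. Then $E_1\ge6R_1$, $E_2\ge6R_2$, and
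$$S(y,y')=2\langle u,u'\rangle-E_1-E_2 .$$
The vectors $\bar u=(u_1,0,\lambda V)$ and $\bar u'=(0,u_2',\lambda'W)$ are at distances $R_1$ and $R_2$ from $u$ and $u'$. Also $\|\bar u\|\le3$ and $\|u'\|^2=\tau'-T(y')\le4$. Therefore
$$\langle u,u'\rangle=\langle\bar u,\bar u'\rangle+\langle u-\bar u,u'\rangle+\langle\bar u,u'-\bar u'\rangle\le\lambda\lambda'\langle V,W\rangle+2R_1+3R_2 .$$
With Lemma 2.2 this gives $0<S(y,y')\le2\lambda\lambda'Q/Z$. Hence
$$Q(t,\xi(t),t',\xi'(t'))\ge\tfrac12S(y,y')>0. \tag{8}$$
The minimum $q$ of the left side over $[0,1]^2$ is positive. Lemma 3.1(b) provides a zero with $\max_j\nu_j\le1/q$.

*Step 3: the bound.* Suppose that $\kappa=\kappa(C^F)$ is finite. Since $\|u\|\le\sqrt7$ and $\|u'\|\le2$, we have $2\le T(y')-T(y)\le6\|y'-y\|$. If $y'=\gamma(s')$, then $s'\le\frac13\operatorname{osc}c$ by the last claim of Lemma 2.2. The same lemma now gives $S(y,y')\ge\mu/(9s')\ge1/(3\kappa)$. By (8), $q\ge1/(6\kappa)$. □

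**Proposition 3.2.** *If $P$ has a zero, then $\psi$ is a positive constant on the trace of some strongly convex function $c$ on $\mathbb R^{10m+39}$.*

*Proof.* Take $\xi$ from Lemma 3.1(a), and write $V_t=V(t,\xi(t))$ and $W_t=W(t,\xi(t))$. Let $q=\min_{t,t'}\langle V_t,W_{t'}\rangle\in(0,1]$. For $\lambda\in(0,1)$ put $\eta=\lambda^2q/2$. Define $\hat u(0)=\hat u(10)=0$ and, for $t\in[0,1]$,
$$\begin{aligned}
\hat u(3+t)&=\Big(\sqrt{2-t+\eta-\lambda^2\|V_t\|^2},\ 0,\ \lambda V_t\Big),\\
\hat u(6+t)&=\Big(0,\ \sqrt{1+t+\eta-\lambda^2\|W_t\|^2},\ \lambda W_t\Big).
\end{aligned}\tag{9}$$
Put $\hat\xi(3+t)=\hat\xi(6+t)=\xi(t)$ and $\hat\xi(0)=\hat\xi(10)=0$. Extend $\hat u$ and $\hat\xi$ affinely across the gaps $[0,3]$, $[4,6]$ and $[7,10]$. On $[3,4]$ we have $E_1=\eta$ and $R_1=0$. On $[6,7]$ we have $E_2=\eta$ and $R_2=0$. So the positivity hypothesis of Lemma 3.2(b) holds.

We check the hypothesis of Lemma 2.3, first on $\{0\}\cup[3,4]\cup[6,7]\cup\{10\}$.

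- As $\lambda\to0$, each map in (9) has Lipschitz constant at most $\frac12+O(\lambda)$. Fix $\lambda$ so that both constants are at most $\frac34$. Within either interval, $\theta=\frac9{16}$ then suffices.
- Both intervals are at distance at least $3$ from $0$ and $10$, and $\|\hat u\|^2\le\frac52$. For pairs involving $0$ or $10$, $\theta=\frac56$ suffices.
- Between the two intervals,
$$\|\hat u(6+t')-\hat u(3+t)\|^2=3+t'-t+2\eta-2\lambda^2\langle V_t,W_{t'}\rangle\le\Big(1-\frac{\lambda^2q}4\Big)(3+t'-t).$$

Let $\theta<1$ be the largest of these constants. For two points of the same gap, the bound follows from the bound at its endpoints. If $r$ is not interior to a gap, then
$$t\mapsto\|\hat u(t)-\hat u(r)\|-\sqrt{\theta|t-r|}$$
is convex on that gap, so it is largest at an endpoint. Applying this first with $r$ in the set above, and then with $r$ in another gap, proves the bound on all of $[0,10]$. In particular (2) holds. Lemmas 3.2(b) and 2.3 now give $c$. □

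**Theorem 3.1.** *The game $\Gamma_P$ has the following properties.*

*(i) The action $0$ is the only strong Stackelberg solution, and $1$ is the only weak one. Both belong to SPNEs, and some penalty selects $0$.*

*(ii) If a penalty $C^F$ selects an action other than $0$, then $P$ has a zero $\nu$ with $\max_j\nu_j\le6\kappa(C^F)$.*

*(iii) If $P$ has a zero, there are a penalty $c$ and $\varepsilon>0$ such that $x_n\to1$ under every admissible perturbation with $\max_{A\times Y}|C^F-c|\le\varepsilon$. Such penalties $C^F$ include polynomials in $y$ that are strongly convex on $Y$.*

*(iv) For every $P$ there are penalties $C_n$, with $\max|C_n|$ and $\kappa(C_n)$ bounded in terms of $m$ alone, such that each game with costs $J^L$ and $J^F+\frac1nC_n$ has a unique SPNE, in which the leader plays $1$. These games and SPNEs satisfy the hypotheses of [5, Theorem 2.1].*

*Proof of (i).* Take $u=0$ and $\tau=\sigma=0$. The first square in the sum in (7) cannot vanish for both $\rho_1=0$ and $\rho_1=1$, so $\psi(y^\circ)<0$ for some $y^\circ\in Y$.

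For $x\ne0$, the minimum and maximum of $J^L(x,\cdot)$ over $\mathcal B(x)$ are $0$ and $1-x$. For $x=0$, the minimum is negative and the maximum is at least $1$. This identifies the two solutions. Strategies attaining the minima, respectively the maxima, complete them to SPNEs. The penalty $\|y-y^\circ\|^2$ has $\gamma(0)=y^\circ$, so it selects $0$ by Lemma 2.1.

*Proof of (ii).* By Lemma 2.1, $\psi\ge0$ on the trace. Apply Proposition 3.1.

*Proof of (iii).* Take $c$ from Proposition 3.2. Let $\psi=\sigma^2>0$ on its trace $\gamma$, and let $\mu>0$ be its modulus of strong convexity. If $|C^F-c|\le\varepsilon$, then $\chi_n(x)$ is $2\varepsilon$-optimal in the problem defining $\gamma(x/\beta_n)$. Thus
$$\mu\|\chi_n(x)-\gamma(x/\beta_n)\|^2\le2\varepsilon\qquad\text{for all }x\text{ and }n .$$
For small $\varepsilon$ this gives $\psi(\chi_n(x))\ge\sigma^2/2$. Comparing $x_n$ with the action $1$ yields
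$$(1-x_n)\sigma^2/2\le2\alpha_n\max|C^L|\to0.$$
To obtain a polynomial penalty, mollify $c$, which preserves strong convexity, and approximate the result by a polynomial in the $C^2$ norm on $Y$.

*Proof of (iv).* Fix $\delta\in(0,1/(34\Lambda))$ and let $\xi(t)=(t,\delta,0)$. The polynomials (4) are positive along this curve. Define $\hat u$ and $\hat\xi$ as in Proposition 3.2, but with $\lambda=0$ and $\eta=\frac12$. Then $\|\hat u\|^2\le\frac52$ and $\hat u$ decreases linearly to $0$ on $[7,10]$, so (2) holds. Lemma 3.2(b) gives a curve $(y_r)$ on which $\psi=\sigma^2>0$.

Let $\pi_n(x)=y_{10nx}$ for $|x|\le1/n$, and $\pi_n(x)=y_{10\operatorname{sgn}x}$ otherwise. With $L_0$ a Lipschitz constant of $T$ on $Y$, put
$$C_n(x,y)=L_0\|y-\pi_n(x)\|+\|y-\pi_n(x)\|^2 .$$
The stated bounds hold because $Y$ depends only on $m$. If $|x|\le1/n$, then $J^F(x,\cdot)$ is $(L_0/n)$-Lipschitz. If $|x|>1/n$, then $\pi_n(x)\in\mathcal B(x)$. In both cases $\pi_n(x)$ is the unique perturbed best reply. The leader pays $(1-x)\sigma^2$, so $(1,\pi_n)$ is the unique SPNE.

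The action sets are fixed, the continuous costs converge uniformly, the outcome is constant, and $\pi_n$ converges pointwise. These facts give the hypotheses of [5, Theorem 2.1]. □

We now use Matiyasevich's theorem [12] in its nine-unknowns form [11]. It states that, for every recursively enumerable set $\Omega$ of positive integers, there is an integer polynomial $P_e(X_1,\dots,X_9)$ in $e$ and $X$ such that $e\in\Omega$ if and only if $P_e$ has a zero.

Fix a non-recursive $\Omega$ and a common degree bound $D$, and write $\Gamma^e=\Gamma_{P_e}$. These games have the same action sets $[-1,1]$ and $Y\subset\mathbb R^{129}$ and the same follower's cost. Their leader's costs are polynomials of bounded degree, computable from $e$.

**Corollary 3.1.**

*(a) No algorithm decides, given $e$, whether some penalty selects $1$ in $\Gamma^e$. No algorithm decides whether all penalties select the same action.*

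*(b) There is no total computable function $f$ such that, whenever some penalty selects $1$ in $\Gamma^e$, a penalty of conditioning at most $f(e)$ does so.*

*(c) The same holds with "a polynomial penalty of degree at most $f(e)$".*

*Proof.* By Theorem 3.1, the first property in (a) is equivalent to $e\in\Omega$, and the second to $e\notin\Omega$. A function as in (b) would decide $\Omega$, through a search for zeros with $\max_j\nu_j\le6f(e)$.

Suppose that $f$ is as in (c). Consider the statement that some polynomial $c$ of degree at most $f(e)$ is strictly convex on $Y$ and has $\psi\ge0$ on its trace. It holds for $e\in\Omega$, by Theorem 3.1(iii), the choice of $f$ and Lemma 2.1. It fails for $e\notin\Omega$, by Proposition 3.1. It is also a first-order sentence over the reals, computable from $e$. Tarski's algorithm [17] would therefore decide $\Omega$. □

**Remark 3.1** The class of [5] also allows the action sets to be described by inequalities in larger sets, and these inequalities to be relaxed. This does not affect Theorem 3.1(ii). The relaxed sets contain $A$ and $Y$, and every cluster point of $(\chi_n(s\beta_n))_n$ lies in $Y$ by the continuity of the follower's constraints. The proof of Lemma 2.1 thus applies unchanged.

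## 4 Concluding remarks and illustrative example

Theorem 3.1 limits how far the characterization in [5, Proposition 3.2] can be extended. Off the equilibrium path, the selected reply solves one convex program. On the path, no effective test can describe the actions reached by the class, or even detect whether the choice of penalty matters for the leader's action.

Uniqueness and continuity of the perturbed replies do not cause this, since the perturbations in part (iv) have both properties. The cause is that one convex function must account for all the replies near $x=0$.

The theorem concerns the selected action. In $\Gamma_P$ the corresponding differences in cost may be very small, and we do not claim that the attainable costs cannot be approximated. The dimension $129$ has not been optimized. The following example shows that the underlying obstruction already occurs in dimension two, with a uniform gap in cost.

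**Example 4.1** In (1) take $k=1$, $l=0$ and
$$\psi(u,\tau)=\frac1{100}-(u-g(\tau))^2,\qquad g(\tau)=\frac{\tau(100-\tau^2)}{200}.$$
The follower's reply is unique except at $x=0$. The weak Stackelberg solution is $x=1$, with cost $0$. The curve $(g(\tau),\tau)$ lies in $Y$, joins $\mathcal B(-1)$ to $\mathcal B(1)$, and has $\psi=1/100$. The construction in Theorem 3.1(iv) therefore reaches $x=1$ with varying penalties.

Suppose that the trace of a fixed penalty satisfies $|u-g(\tau)|\le0.15$ throughout. By the symmetry $(u,\tau)\mapsto(-u,-\tau)$, we may assume that $\tau\le0$ at $s=0$. Since $\tau\to10$ as $s\to\infty$, the trace passes through a point $y=(u,0)$ and later through a point $y'=(u',5)$. Here $u\le0.15$ and $u'\ge g(5)-0.15=1.725$, so
$$S(y,y')=5-2u'(u'-u)\le5-2\cdot1.725\cdot1.575<0 .$$
This contradicts Lemma 2.2. Every trace thus contains a point where $\psi<0.01-0.15^2=-1/80$. By Lemma 2.1, every admissible perturbation selects $x=0$, with a limiting leader's cost of at most $-1/80$.

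## References

[1] S. N. Afriat. "The construction of utility functions from expenditure data". In: *Int. Econ. Rev.* 8 (1967), pp. 67–77.

[2] J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter. "Geometric and computational hardness of bilevel programming". arXiv:2407.12372 (2024).

[3] J. Bolte and E. Pauwels. "Curiosities and counterexamples in smooth convex optimization". arXiv:2001.07999 (2020).

[4] F. Caruso, M. C. Ceparano, and J. Morgan. "Asymptotic behavior of subgame perfect Nash equilibria in Stackelberg games". CSEF Working Paper 661 (2022).

[5] F. Caruso, M. C. Ceparano, and J. Morgan. "On construction of subgame perfect Nash equilibria in Stackelberg games". CSEF Working Paper 636, version of July 2023.

[6] F. Caruso, M. C. Ceparano, and J. Morgan. "Subgame perfect Nash equilibrium: a learning approach via costs to move". In: *Dyn. Games Appl.* 9 (2019), pp. 416–432.

[7] S. Cianchi, A. Sanjab, and S. Grammatico. "Induced Stackelberg equilibrium seeking via iterative Tikhonov regularization". arXiv:2604.26746 (2026).

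[8] S. Dempe and H. Schmidt. "On an algorithm solving two-level programming problems with nonunique lower level solutions". In: *Comput. Optim. Appl.* 6 (1996), pp. 227–249.

[9] W. Fenchel. *Convex Cones, Sets, and Functions*. Lecture notes, Princeton University, 1953.

[10] P. Franek and M. Krčál. "Robust satisfiability of systems of equations". In: *J. ACM* 62 (2015). arXiv:1402.0858.

[11] J. P. Jones. "Universal Diophantine equation". In: *J. Symb. Log.* 47 (1982), pp. 549–571.

[12] Yu. V. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[13] D. A. Molodtsov. "The solution of a class of non-antagonistic games". In: *USSR Comput. Math. Math. Phys.* 16 (1976), pp. 67–72.

[14] J. Morgan and F. Patrone. "Stackelberg problems: subgame perfect equilibria via Tikhonov regularization". In: *Advances in Dynamic Games*. Birkhäuser, 2006, pp. 209–221.

[15] Q. Qian and X. Qian. "On the connections between algorithmic regularization and penalization for convex losses". arXiv:1909.03371 (2019).

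[16] D. Richardson. "Some undecidable problems involving elementary functions of a real variable". In: *J. Symb. Log.* 33 (1968), pp. 514–520.

[17] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
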